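\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{\theenumi}
\renewcommand{\theenumi}{{\rm (\roman{enumi})}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bt}{\boldsymbol{t}}
\DeclareMathOperator{\med}{med}

\title{Pure Nash Equilibria in Congestion Games with Continuous Aggregation Functions:
A Converse of Rosenthal's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

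\begin{document}

\maketitle

\begin{abstract}
In a congestion game with complementarities, each player applies an aggregation function to the costs of her resources.
Pure Nash equilibria are known to exist if all players take the sum, if all take the maximum, or if the strategy spaces are matroids and the aggregation is monotone.
We study how far these guarantees can reach.
Our main theorem is a converse of Rosenthal's theorem that assumes no monotonicity.
A set of continuous symmetric aggregation functions, each with at least two arguments, guarantees an equilibrium in all unweighted games if and only if, on every finite set of cost values, any finitely many of them are nondecreasing functions of one rescaled sum.
For nondecreasing functions, deciding existence is NP-complete whenever this condition fails.
The nondecreasing functions that satisfy it and increase strictly along the diagonal are exactly the increasing transforms of ordinal sums of quasi-arithmetic means.
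We then consider prescribed strategy spaces with continuous, strictly increasing aggregation.
If equilibria are guaranteed, one non-matroid type of player with a symmetric aggregation function forces all types to have best responses that are additive in a common scale.
Finally, for weighted games, let the aggregation function be continuous, symmetric, nondecreasing, and either strictly increasing or convex.
We prove that no strategy space can be added to the matroids without losing existence, unless this function depends only on the maximum.
\begin{description}
\item[Keywords] Non-Cooperative Game Theory; Pure Nash Equilibrium; Congestion Game; Aggregation Function; Matroid
\end{description}
\end{abstract}

\section{Introduction}

Rosenthal \cite{Ros73} proved that a \emph{congestion game} always has a pure Nash equilibrium.
In such a game, every player selects a set of resources, the cost of a resource depends on how many players select it, and a player pays the sum of the costs in her set.
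The sum is appropriate for delays, but not for bandwidths or for resources that complement each other.
This has led to a series of models in which the sum is replaced by another \emph{aggregation function}, and to a series of sufficient conditions under which equilibria survive.

Behind this work lies the question of which models preserve the existence of pure Nash equilibria.
The purpose of this paper is to give necessary and sufficient conditions for continuous aggregation functions.

\subsection{Previous Work}

We review the sufficient conditions first and the known converses afterwards.

\subsubsection{Models with Pure Nash Equilibria}

In a \emph{bottleneck congestion game} \cite{BO07}, a player pays the maximum of her resource costs.
Harks, Klimm, and M\"ohring \cite{HKM13} showed that these games have the \emph{lexicographical improvement property}, and hence strong equilibria, even if the players are weighted.
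Feldotto, Leder, and Skopalik studied \emph{mixed costs}, which are convex combinations of the sum and the maximum \cite{FLS18}, and general aggregation functions, under the name of \emph{congestion games with complementarities} \cite{FLS17}.
They showed that a common $L^p$ norm guarantees an equilibrium, whereas two different $L^p$ norms do not and lead to an NP-hard existence problem.
Kukushkin \cite{Kuk15} showed that Rosenthal's argument applies to all \emph{quasi-separable} aggregation rules, which on a finite set combine addition and lexicographic comparison.

Other guarantees restrict the strategy spaces.
With player-specific costs, equilibria exist if all strategies are singletons \cite{Mil96}.
Ackermann, R\"oglin, and V\"ocking \cite{ARV09} proved existence for \emph{matroid games} that have either player-specific costs or weighted players.
For unweighted matroid games with a common aggregation function of at least two arguments, a condition called \emph{weak monotonicity} is necessary and sufficient \cite{FLS17}.
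Takazawa \cite{Tak24}, building on \cite{Tak19}, extended its sufficiency to weighted players and to costs that depend on the set of users.
He also asked how this model relates to the lexicographical improvement property.

\subsubsection{Necessary Conditions}

The closest earlier result is due to Kukushkin \cite{Kuk07}.
He considered aggregation rules that are continuous and strictly increasing in every argument, with unrestricted strategy spaces, and proved that only additive rules guarantee an equilibrium, up to monotone transformations.
Strict monotonicity excludes the maximum, and unrestricted strategy spaces exclude the matroid theorems.
Thus this converse covers only the first of the three known guarantees.
He later proved that bottleneck aggregation is necessary for strong equilibria \cite{Kuk17}.

When all players take the sum, matroids are known to be maximal for weighted and for player-specific games \cite{ARV09}.
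For the sum, there are also characterizations of the cost functions \cite{GK13,HK12} and of the cost sharing rules \cite{GMW14} that guarantee equilibria.

\subsection{Our Contribution}

Our main contribution concerns unweighted games in which each player has an arbitrary family of strategies of one size $r\ge2$.
We characterize the sets of continuous symmetric aggregation functions that guarantee a pure Nash equilibrium (Theorem~\ref{THMmain}).
No monotonicity is assumed.
The guarantee holds if and only if every game has a Rosenthal potential after a rescaling of its cost values.
The rescaling may depend on the game, and this is what brings the maximum and the minimum into the same class as the sum.

For nondecreasing functions we obtain more.
If the guarantee fails, deciding existence is NP-complete (Theorem~\ref{THMnp}).
If the functions also increase strictly along the diagonal, we list all those for which it holds (Theorem~\ref{THMmeans}).
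Among them, the homogeneous ones are the multiples of the power means (Corollary~\ref{CORces}).
These are the functions with constant elasticity of substitution that motivated the model in \cite{FLS17}.

Our second contribution is a converse for prescribed strategy spaces (Theorem~\ref{THMtypes}).
Here the aggregation is continuous and strictly increasing, but it may be asymmetric and may depend on the player and on the strategy.
Suppose that a class of player types contains one non-matroid type with a symmetric aggregation function.
Then the class guarantees an equilibrium if and only if every type can find a best response by minimizing a sum of rescaled costs plus a constant attached to the strategy, with one rescaling for all types.

Our third contribution concerns weighted games with a continuous nondecreasing symmetric aggregation function.
With arbitrary strategy spaces, only functions of the maximum guarantee an equilibrium (Theorem~\ref{THMmax}).
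If the function is strictly increasing or convex, then adding any non-matroid strategy space to the matroids destroys the guarantee, except for functions of the maximum (Theorem~\ref{THMdich}).
For these functions, the theorems of \cite{Tak24} and \cite{HKM13} therefore cover all cases.

\subsection{Organization of the Paper}

Section~\ref{SECpre} introduces the models.
Section~\ref{SECmain} treats arbitrary strategy spaces and contains the proof of the main theorem.
Section~\ref{SECtypes} treats prescribed strategy spaces, and Section~\ref{SECweighted} treats weighted games.
Section~\ref{SECconcl} lists the cases that remain open.

\section{Preliminaries}
\label{SECpre}

We write $\RR_+=[0,\infty)$, and we abbreviate $S\setminus\{e\}$ and $S\cup\{f\}$ as $S-e$ and $S+f$.

\subsection{Matroids}

A nonempty family $\cS$ of $r$-element subsets of a finite set is the \emph{base family of a matroid} if, for all $S,S'\in\cS$ and $e\in S\setminus S'$, some $f\in S'\setminus S$ satisfies $S-e+f\in\cS$.
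Otherwise we call $\cS$ a \emph{non-matroid}.

\begin{lemma}[\cite{Gal68}]
\label{LEMgale}
For any real costs on the elements of a matroid, there is a base whose sorted cost vector is componentwise at most that of every base.
\end{lemma}

\begin{lemma}
\label{LEMnon}
A non-matroid $\cS$ has members $S,S'$ and an element $e^*\in S\setminus S'$ such that every $T\in\cS$ with $T\subseteq(S\cup S')-e^*$ contains at least two elements of $S'\setminus S$.
\end{lemma}

\begin{proof}
Take $S,S',e^*$ for which the exchange fails.
An $r$-element subset of $(S\cup S')-e^*$ with at most one element of $S'\setminus S$ has the form $S-e^*+f$ with $f\in S'\setminus S$, so it is not in $\cS$.
\end{proof}

\subsection{Congestion Games with Complementarities}

An \emph{aggregation function} is a symmetric function $g\colon\RR_+^r\to\RR$, and $r$ is its \emph{arity}.
The terms \emph{nondecreasing} and \emph{strictly increasing} refer to each argument separately.
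The \emph{diagonal} of $g$ is $\delta(x)=g(x,\dots,x)$.

A \emph{type} of player is a triple $\tau=(F,\cS,(g_S)_{S\in\cS})$, where $F$ is a finite set, $\cS\subseteq2^F$ is a nonempty strategy space, and $g_S\colon\RR_+^S\to\RR$.
For $\bx\in\RR_+^F$, the cost of a strategy $S$ is $g_S(\bx)=g_S((x_e)_{e\in S})$.
A strategy of minimum cost is a \emph{best response} to $\bx$.
The type is \emph{standard}, and is written $(\cS,g)$, if all strategies have the same size $r$ and every $g_S$ is the same aggregation function $g$.

A \emph{game} has a finite set $N$ of players, a finite set $E$ of resources, and a cost function $c_e\colon\{1,2,\dots\}\to\RR_+$ for each $e\in E$.
The cost functions are nondecreasing unless stated otherwise.
Each player has a type whose ground set is identified with a subset of $E$.
In a strategy profile $\mathbf S=(S_i)_{i\in N}$, let $N_e(\mathbf S)$ be the set of users of $e$.
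Player $i$ \emph{faces} the costs $x_e=c_e(|N_e(\mathbf S)\cup\{i\}|)$.
The profile is a \emph{pure Nash equilibrium} if every $S_i$ is a best response to the costs that $i$ faces.
A \emph{private} resource is one that is available to a single player.

For a set $\cT$ of types, a \emph{$\cT$-game} is a game in which all types belong to $\cT$.
For a set $\cG$ of aggregation functions, a \emph{$\cG$-game} is a game in which every player $i$ has a standard type $(\cS_i,g_i)$ with $g_i\in\cG$.
Following \cite{HK12}, we call $\cT$ or $\cG$ \emph{consistent} if all its games have a pure Nash equilibrium.

For a real function $\varphi$ on the cost values, \emph{Rosenthal's potential} \cite{Ros73} is
\begin{equation}
\label{EQros}
P_\varphi(\mathbf S)=\sum_{e\in E}\ \sum_{k=1}^{|N_e(\mathbf S)|}\varphi(c_e(k)).
\end{equation}
If a player facing $\bx$ switches from $S$ to $S'$, then $P_\varphi$ changes by $\sum_{e\in S'}\varphi(x_e)-\sum_{e\in S}\varphi(x_e)$.

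\subsection{Weighted Games and Set-Functional Costs}

In a \emph{weighted game}, the players have positive weights, and $c_e$ is a nondecreasing function of the total weight of the users of $e$.
More generally, in a game with \emph{set-functional costs}, $c_e\colon2^N\to\RR_+$ is a function of the set of users that is nondecreasing under inclusion.
A \emph{strong equilibrium} is a profile from which no coalition can deviate to the strict benefit of all its members.
We use the following two results; the first is a special case of the main theorem of \cite{Tak24}.

\begin{theorem}[\cite{Tak24}]
\label{THMtak}
A game with set-functional costs has a pure Nash equilibrium if all strategy spaces are base families of matroids and all players use the same nondecreasing aggregation function.
\end{theorem}

\begin{theorem}[\cite{HKM13,Kuk17}]
\label{THMhkm}
A game with set-functional costs has a strong equilibrium if every player pays the maximum of her resource costs.
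\end{theorem}

\section{Games with Arbitrary Strategy Spaces}
\label{SECmain}

Throughout this section, $\cG$ is a nonempty set of continuous aggregation functions of arities at least two.
The arities need not be equal, and $r$ denotes the arity of the function under discussion.

\subsection{The Characterization}

\begin{definition}
The set $\cG$ is \emph{additive on finite sets} if, for all finite $\cG'\subseteq\cG$ and finite $V\subseteq\RR_+$, there is $\varphi\colon V\to\RR$ such that
\begin{equation}
\label{EQadd}
g(\bx)<g(\by)\ \Longrightarrow\ \sum_{j=1}^r\varphi(x_j)<\sum_{j=1}^r\varphi(y_j)
\qquad(g\in\cG',\ \bx,\by\in V^r).
\end{equation}
\end{definition}

Condition \eqref{EQadd} says that each $g\in\cG'$ is a nondecreasing function of $\sum_j\varphi(x_j)$ on $V^r$.
For the maximum one can take $\varphi(x)=K^x$, and for the minimum $\varphi(x)=-K^{-x}$, with $K$ large.
Our main result is the following.

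\begin{theorem}
\label{THMmain}
For a set $\cG$ of continuous aggregation functions of arities at least two, the following are equivalent.
\begin{enumerate}
\item\label{ENUcons} $\cG$ is consistent.
\item\label{ENUtwo} Every $\cG$-game in which each player has two strategies and each resource is available to at most two players has a pure Nash equilibrium.
\item\label{ENUadd} $\cG$ is additive on finite sets.
\item\label{ENUfip} In every $\cG$-game, even with non-monotone cost functions, every sequence of improving moves is finite.
\end{enumerate}
\end{theorem}

To make this explicit, we describe a class of means.
It is essentially the class of nonstrict means that Fodor and Marichal \cite{FM97} obtained, on compact intervals, from the axioms of Kolmogorov and Nagumo.

\begin{definition}
\label{DEFmean}
Let $D,U\subseteq\RR_+$ be closed sets with $0\in D$ and $d\le u$ for all $d\in D$ and $u\in U$.
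The \emph{core} of an interval $[a,b]$ is the interval $[\alpha,\beta]$ given by
\begin{equation}
\label{EQcore}
\alpha=\max\bigl(\{a\}\cup(D\cap[a,b])\bigr),\qquad
\beta=\min\bigl(\{b\}\cup(U\cap[a,b])\bigr).
\end{equation}
Let $\varphi$ be a real function that is continuous and strictly increasing on each component of $\RR_+\setminus(D\cup U)$ and bounded on the interior of every core.
For $\bx\in\RR_+^r$, let $[\alpha,\beta]$ be the core of $[\min\bx,\max\bx]$.
If $\alpha=\beta$, put $M(\bx)=\alpha$.
Otherwise extend $\varphi$ continuously from $(\alpha,\beta)$ to $[\alpha,\beta]$ and put
\[
M(\bx)=\varphi^{-1}\Bigl(\frac1r\sum_{j=1}^r\varphi\bigl(\med(\alpha,x_j,\beta)\bigr)\Bigr)\in[\alpha,\beta],
\]
where $\med$ denotes the median.
We call $M$, which is defined for every arity, an \emph{ordinal sum of quasi-arithmetic means}.
\end{definition}

The choice $D=\{0\}$, $U=\emptyset$, $\varphi(x)=x$ gives the arithmetic mean.
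The choice $D=\RR_+$ gives the maximum, and $U=\RR_+$ gives the minimum.

\begin{theorem}
\label{THMmeans}
Let $\cG$ be a set of continuous nondecreasing aggregation functions of arities at least two, each with a strictly increasing diagonal.
Then $\cG$ is consistent if and only if there is one ordinal sum $M$ of quasi-arithmetic means such that every $g\in\cG$ is a strictly increasing function of $M$.
\end{theorem}

\begin{theorem}
\label{THMnp}
Let $\cG$ be a set of continuous nondecreasing aggregation functions of arities at least two that is not consistent.
Then there are finite sets $\cG'\subseteq\cG$ and $V\subseteq\RR_+$ such that it is NP-complete to decide whether an explicitly given $\cG'$-game with cost values in $V$ has a pure Nash equilibrium.
\end{theorem}

Before the proofs, we state a consequence.

\begin{corollary}
\label{CORces}
Let $g$ be a continuous nondecreasing aggregation function of arity $r\ge2$ with $g(1,\dots,1)>0$ and $g(\lambda\bx)=\lambda g(\bx)$ for all $\lambda>0$.
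Then $\{g\}$ is consistent if and only if $g$ is a positive multiple of a power mean $(\frac1r\sum_jx_j^p)^{1/p}$ with $p\in[-\infty,\infty]$.
Here $p=-\infty,0,\infty$ stand for the minimum, the geometric mean, and the maximum.
\end{corollary}

In particular, the only consistent monotone symmetric norms are the multiples of the $L^p$ norms.
Existence is NP-complete for every proper convex combination of the sum and the maximum, for the sum of the $k$ largest costs with $1<k<r$, and for the median of three or more costs, even when all players use the same function.

\subsection{Games without Pure Nash Equilibria}

The basic obstruction is a ring of players, each of whom reacts to her predecessor regardless of her successor.

\begin{lemma}
\label{LEMring}
Let $m\ge2$, with indices taken modulo $m$.
Suppose that $g_k\in\cG$, $x_k,x_k'\in\RR_+$, and vectors $\bv_k$ satisfy
\begin{equation}
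\label{EQring}
g_k(x_k,y,\bv_k)<g_k(x_k',y',\bv_k)\qquad\text{for all }y,y'\in\{x_{k+1},x_{k+1}'\}
\end{equation}
for $k=1,\dots,m$.
Then condition \ref{ENUtwo} of Theorem~\ref{THMmain} fails.
\end{lemma}

\begin{proof}
For each $k$, create two resources $e_k^0,e_k^1$.
Each costs $\min\{x_k,x_k'\}$ with one user and $\max\{x_k,x_k'\}$ with more.
Player $k$ uses $g_k$ and has the strategies
\[
\{e_k^{\sigma_k},\,e_{k+1}^{\sigma_k+\epsilon_k}\}\cup Q_k\qquad(\sigma_k\in\ZZ/2\ZZ),
\]
where $Q_k$ consists of private resources with cost vector $\bv_k$, and $\epsilon_k\in\ZZ/2\ZZ$ is chosen below.

Player $k-1$ occupies exactly one of $e_k^0,e_k^1$.
Hence player $k$ faces $x_k$ on one of them and $x_k'$ on the other.
By \eqref{EQring}, she strictly prefers the former, whatever player $k+1$ does.
An equilibrium therefore satisfies
\begin{equation}
\label{EQparity}
\sigma_k=\sigma_{k-1}+\epsilon_{k-1}+\eta_k\qquad(k=1,\dots,m),
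\end{equation}
where $\eta_k=1$ if $x_k<x_k'$ and $\eta_k=0$ otherwise.
If we choose the $\epsilon_k$ with $\sum_k(\epsilon_k+\eta_k)=1$, these equations have no solution.
\end{proof}

The next lemma reduces the problem to nondecreasing functions.
The two-player game in its proof is the one used in \cite{FLS17} to show that weak monotonicity is necessary.

\begin{lemma}
\label{LEMu}
If condition \ref{ENUtwo} holds, there is a continuous $u\colon\RR_+\to\RR$ such that $u(x)\le u(y)$ implies $g(x,\bv)\le g(y,\bv)$ for all $g\in\cG$ and $\bv\in\RR_+^{r-1}$.
\end{lemma}

\begin{proof}
Call the functions $g(\cdot,\bv)$ \emph{sections}.
Suppose that two sections satisfy $s(x)<s(y)$ and $s'(x)>s'(y)$ for some $x<y$.
Take two resources that cost $x$ with one user and $y$ with two.
Let two players each choose one of them, together with private resources that make their costs $s$ and $s'$.
The first player wants to be alone and the second wants to join her, which contradicts \ref{ENUtwo}.
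Thus no two sections order a pair strictly in opposite ways.

The sets $\{(x,y)\mid s(x)>s(y)\}$ are open in $\RR_+^2$, so countably many of them, given by sections $s_1,s_2,\dots$, have the same union as all of them.
Put $u=\sum_k2^{-k}\arctan s_k$.
If $s(x)>s(y)$ for some section $s$, then $s_k(x)\ge s_k(y)$ for all $k$, with strict inequality for some $k$.
Hence $u(x)>u(y)$.
\end{proof}

\subsection{Construction of an Additive Scale}

Until the proof of Theorem~\ref{THMmain}, let $X$ be an interval, and let $\cG$ consist of continuous nondecreasing symmetric functions $X^r\to\RR$ with $r\ge2$.

\begin{definition}
Let $I=[x,x']$ and $J=[y,y']$ be subintervals of $X$, possibly single points.
We say that $I$ \emph{outweighs} $J$, and write $I\rhd J$, if
\[
g(x',y,\bv)>g(x,y',\bv)\qquad\text{for some }g\in\cG\text{ and }\bv\in X^{r-2}.
\]
\end{definition}

A single point outweighs nothing, and by symmetry no interval outweighs itself.
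By monotonicity, the endpoints of a cycle $I_1\rhd\dots\rhd I_m\rhd I_1$ satisfy \eqref{EQring}.
The key step is to obtain an additive scale from the absence of such cycles.
We cut an interval into pieces of equal weight, which form a standard sequence in the sense of measurement theory \cite{KLST71}.
Without strict monotonicity, such pieces cannot be laid off one after another.
We obtain them all at once, as in envy-free cake cutting \cite{Str80}.

\begin{lemma}
\label{LEMkkm}
Suppose that $\rhd$ is acyclic.
For all $a<b$ in $X$ and $n\ge1$, there are points $a=z_0\le z_1\le\dots\le z_n=b$ such that, for every $g\in\cG$, the value $g(z_{k_1},\dots,z_{k_r})$ is a nondecreasing function of $k_1+\dots+k_r$.
\end{lemma}

\begin{proof}
Identify such sequences with the simplex of the lengths of the pieces $[z_{j-1},z_j]$.
Let $C_j$ be the set of sequences in which no piece outweighs the $j$th piece.
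It is closed, because the functions are continuous.
In any sequence, acyclicity gives a piece of positive length that is not outweighed by a piece of positive length, and hence by no piece.
So every point of the simplex lies in some $C_j$ for which its $j$th coordinate is positive.
By the lemma of Knaster, Kuratowski, and Mazurkiewicz \cite{KKM29}, closed sets with this property have a common point.

At a common point, $g(z_j,z_{l-1},\bv)\le g(z_{j-1},z_l,\bv)$ holds for all $g,j,l,\bv$.
Exchanging $j$ and $l$ and using symmetry gives equality.
Thus $g$ is unchanged when one index is raised by one and another is lowered by one.
Such steps connect any two index vectors with the same sum, and monotonicity in the sum follows from that of $g$.
\end{proof}

For a function $\varphi$, we write $\Phi(\bx)=\sum_j\varphi(x_j)$.

\begin{lemma}
\label{LEMscale}
Suppose that $\rhd$ is acyclic, and let $a<b$ in $X$.
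There are a nondecreasing $\psi\colon[0,1]\to[a,b]$ with $\psi(0)=a$ and $\psi(1)=b$, and continuous functions $H_g\colon(0,r)\to\RR$, with the following properties.
Define $\varphi(a)=0$, $\varphi(b)=1$, and $\varphi(x)=\sup\{t\mid\psi(t)\le x\}$ for $a<x<b$.
Then, for all $g\in\cG$, $\bt\in[0,1]^r$, and $\bx,\by\in[a,b]^r$,
\begin{align}
g(\psi(t_1),\dots,\psi(t_r))&=H_g\bigl(\textstyle\sum_jt_j\bigr)&&\text{if }0<\textstyle\sum_jt_j<r,\label{EQpsi}\\
g(\bx)&=H_g(\Phi(\bx))&&\text{if }0<\Phi(\bx)<r,\label{EQphi}\\
g(\bx)&\le g(\by)&&\text{if }\Phi(\bx)<\Phi(\by).\label{EQmono}
\end{align}
\end{lemma}

\begin{proof}
For each $n$, take the points of Lemma~\ref{LEMkkm} and put $\psi_n(t)=z_{\lfloor nt\rfloor}$.
By Helly's selection theorem, a subsequence of these nondecreasing functions converges at every point of $[0,1]$.
Let $\psi$ be the limit, fix $g$, and put $G(\bt)=g(\psi(t_1),\dots,\psi(t_r))$.
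If $\sum_jt_j<\sum_jt_j'$, then $\sum_j\lfloor nt_j\rfloor\le\sum_j\lfloor nt_j'\rfloor$ for large $n$, and hence $G(\bt)\le G(\bt')$.

Let $0<s<r$.
Since $\psi$ has countably many discontinuities and $r\ge2$, there is $\bt^*\in(0,1)^r$ with sum $s$ whose coordinates are all continuity points of $\psi$.
For small $\varepsilon>0$, every $\bt$ with $|\sum_jt_j-s|<r\varepsilon$ satisfies
\[
G(\bt^*-\varepsilon\boldsymbol1)\le G(\bt)\le G(\bt^*+\varepsilon\boldsymbol1).
\]
As $G$ is continuous at $\bt^*$, this proves \eqref{EQpsi} with $H_g(s)=G(\bt^*)$, as well as the continuity of $H_g$.

For $\bx\in[a,b]^r$, put $t_j^-=\max\{\varphi(x_j)-\varepsilon,0\}$ and $t_j^+=\min\{\varphi(x_j)+\varepsilon,1\}$.
Then $\psi(t_j^-)\le x_j\le\psi(t_j^+)$, so $G(\bt^-)\le g(\bx)\le G(\bt^+)$.
Letting $\varepsilon\to0$ gives \eqref{EQphi}.
Applying these bounds to both $\bx$ and $\by$ with a small $\varepsilon$ gives \eqref{EQmono}.
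\end{proof}

The scale $\varphi$ may be constant near the ends of $[a,b]$.
For the maximum it even vanishes on $[a,b)$.
We handle the ends recursively.
For a finite $V\subseteq X$ with $|V|\ge2$, we say that $\varphi\colon V\to[0,1]$ \emph{splits} $V$ if $\varphi(\min V)=0$, $\varphi(\max V)=1$, and, for all $g\in\cG$ and $\bx,\by\in V^r$,
\[
g(\bx)<g(\by)\ \Longrightarrow\ \Phi(\bx)<\Phi(\by)\ \text{ or }\ \Phi(\bx)=\Phi(\by)\in\{0,r\}.
\]

\begin{lemma}
\label{LEMsplit}
If every finite $V\subseteq X$ with $|V|\ge2$ can be split, then $\cG$ is additive on finite subsets of $X$.
In particular, this holds if $\rhd$ is acyclic.
\end{lemma}

\begin{proof}
Fix a finite $\cG'$ and use induction on $|V|$; the case $|V|\le1$ is trivial.
Let $\varphi$ split $V$.
The sets $V_0=\varphi^{-1}(0)$ and $V_1=\varphi^{-1}(1)$ are disjoint proper subsets of $V$.
By induction, there is $\chi\colon V\to\RR$ whose restrictions to $V_0$ and $V_1$ satisfy \eqref{EQadd}.
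If $g(\bx)<g(\by)$ and $\Phi(\bx)=\Phi(\by)$, then $\bx,\by$ both lie in $V_0^r$ or both lie in $V_1^r$.
Hence $\varphi+\varepsilon\chi$ satisfies the finitely many conditions \eqref{EQadd} for small $\varepsilon>0$.

If $\rhd$ is acyclic, apply Lemma~\ref{LEMscale} to $[\min V,\max V]$.
By \eqref{EQphi} and \eqref{EQmono}, the resulting $\varphi$ splits $V$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{THMmain}]
The implications \ref{ENUfip}$\Rightarrow$\ref{ENUcons}$\Rightarrow$\ref{ENUtwo} are immediate.
For \ref{ENUadd}$\Rightarrow$\ref{ENUfip}, choose $\varphi$ for the functions and cost values that occur in the game.
By \eqref{EQadd}, every improving move strictly decreases the potential \eqref{EQros}.
This is the argument of \cite{Kuk15,Ros73}.

Assume \ref{ENUtwo}, and let $V\subseteq[0,R]$ be finite.
Take $u$ from Lemma~\ref{LEMu} and put $X=u([0,R])$.
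On $[0,R]^r$, each $g\in\cG$ can be written as $\tilde g(u(x_1),\dots,u(x_r))$ with $\tilde g\colon X^r\to\RR$ symmetric and nondecreasing.
The continuous surjection $[0,R]^r\to X^r$ between compact sets is a quotient map, so $\tilde g$ is continuous.
If the relation $\rhd$ of the functions $\tilde g$ had a cycle, preimages under $u$ would satisfy \eqref{EQring}, contrary to Lemma~\ref{LEMring}.
By Lemma~\ref{LEMsplit}, any finitely many of the $\tilde g$ satisfy \eqref{EQadd} on $u(V)$ with some $\varphi$.
Then $\varphi\circ u$ proves \ref{ENUadd}.
\end{proof}

For nondecreasing functions, the same lemmas with $X=\RR_+$ show that $\cG$ is consistent if and only if $\rhd$ is acyclic.

\subsection{Ordinal Sums of Quasi-Arithmetic Means}

\begin{proof}[Proof of Theorem~\ref{THMmeans}]
We first prove sufficiency by splitting every finite $V$ with $a=\min V<b=\max V$.
Let $[\alpha,\beta]$ be the core of $[a,b]$.
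If $\bx\in V^r$ has $\max\bx\ge\alpha$ and $\min\bx\le\beta$, then by \eqref{EQcore} the core of $[\min\bx,\max\bx]$ is its intersection with $[\alpha,\beta]$.

Suppose that $\alpha<\beta$.
Normalize $\varphi$ affinely so that it maps $[\alpha,\beta]$ onto $[0,1]$, and redefine it as $0$ below $\alpha$ and $1$ above $\beta$.
If $0<\Phi(\bx)<r$, then $M(\bx)=\varphi^{-1}(\Phi(\bx)/r)\in(\alpha,\beta)$.
Moreover, $\Phi(\bx)=0$ implies $M(\bx)\le\alpha$, and $\Phi(\bx)=r$ implies $M(\bx)\ge\beta$.
So $\varphi$ splits $V$.

Suppose that $\alpha=\beta$.
Partition $V$ into sets $V_0\ni a$ and $V_1\ni b$ with $\max V_0\le\alpha\le\min V_1$.
Then $M\le\alpha$ on $V_0^r$, $M\ge\alpha$ on $V_1^r$, and $M=\alpha$ on the rest of $V^r$.
So the indicator function of $V_1$ splits $V$.
Lemma~\ref{LEMsplit} and Theorem~\ref{THMmain} now give consistency.

We next prove necessity.
Let $\cG$ be consistent, so that $\rhd$ is acyclic.
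Replace each $g$ by $M=\delta^{-1}\circ g$, where $\delta$ is its diagonal.
This preserves $\rhd$, and $M$ is continuous and nondecreasing with $M(x,\dots,x)=x$.

\smallskip\noindent\emph{Step 1: one interval.}
Fix $a<b$ and take $\psi$ from Lemma~\ref{LEMscale}; it is common to all the functions $M$.
By \eqref{EQpsi}, $H_M(s)=\psi(s/r)$.
Thus $\psi$ is continuous on $(0,1)$, and $M(\psi(t_1),\dots,\psi(t_r))=\psi(\frac1r\sum_jt_j)$ whenever $0<\sum_jt_j<r$.
If $\psi$ is constant on an interval $(p,q)$, we vary $t_1$ in $(p,q)$ and see that $\psi$ is locally constant, hence constant, on $(p/r,(q+r-1)/r)$.
Iterating this, we find that $\psi$ is either constant or strictly increasing on $(0,1)$.

Put $\alpha=\psi(0+)$ and $\beta=\psi(1-)$, and call $[\alpha,\beta]$ the \emph{kernel} of $[a,b]$.
Letting $t\downarrow0$ in $M(\psi(t),a,\dots,a)=\psi(t/r)$, and arguing likewise at the other end, we get
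\begin{equation}
\label{EQends}
M(\alpha,a,\dots,a)=\alpha,\qquad M(\beta,b,\dots,b)=\beta.
\end{equation}
If $\alpha=\beta$, then \eqref{EQends} and monotonicity give $M(\bx)=\alpha$ whenever $\min\bx=a$ and $\max\bx=b$.
If $\alpha<\beta$, then $\psi^{-1}$ extends to an increasing homeomorphism $\varphi_{ab}\colon[\alpha,\beta]\to[0,1]$.
In this case \eqref{EQphi} gives
\begin{equation}
\label{EQqa}
M(\bx)=\varphi_{ab}^{-1}\Bigl(\frac1r\sum_j\varphi_{ab}\bigl(\med(\alpha,x_j,\beta)\bigr)\Bigr)
\end{equation}
whenever $\min\bx=a$ and $\max\bx=b$, and also on $[\alpha,\beta]^r$.
In particular, $M$ is strictly increasing on $[\alpha,\beta]^r$.

\smallskip\noindent\emph{Step 2: the sets $D$ and $U$.}
Fix one of the functions $M$, and define
\begin{align*}
D&=\{0\}\cup\{t\mid M(t,x,\dots,x)=t\text{ for some }x<t\},\\
U&=\{t\mid M(t,y,\dots,y)=t\text{ for some }y>t\}.
\end{align*}
For $s<t$, symmetry and monotonicity give $M(t,s,\dots,s)\le M(s,t,\dots,t)$.
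Therefore
\begin{equation}
\label{EQexcl}
M(t,s,\dots,s)=t\quad\text{and}\quad M(s,t,\dots,t)=s\quad\text{cannot both hold.}
\end{equation}

We claim that $t\in U$ implies $M(t,y,\dots,y)=t$ for all $y\ge t$.
Otherwise the values $y\ge t$ with this property form an interval $[t,y^*]$ with $t<y^*<\infty$.
Let $b>y^*$, and let $[\alpha,\beta]$ be the kernel of $[t,b]$.
By \eqref{EQends}, $\beta>t$.
Since $M$ is strictly increasing on $[\alpha,\beta]^r$ and $t\in U$, also $\alpha>t$.
Now $M(\alpha,t,\dots,t)=\alpha$, so \eqref{EQexcl} forces $y^*<\alpha\le b$.
Letting $b\downarrow y^*$ gives $M(y^*,t,\dots,t)=y^*$, contrary to \eqref{EQexcl}.

The same argument with the order reversed shows that $t\in D$ implies $M(t,x,\dots,x)=t$ for all $x\le t$.
It follows that $D$ and $U$ are closed, and \eqref{EQexcl} gives $d\le u$ for $d\in D$ and $u\in U$.

The kernel $[\alpha,\beta]$ of any $[a,b]$ equals its core.
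Indeed, $\alpha=a$ or $\alpha\in D$ by \eqref{EQends}.
No point of $D$ lies in $(\alpha,\beta]$, by strict monotonicity on the kernel.
None lies in $(\beta,b]$, by \eqref{EQends} and \eqref{EQexcl}.
The argument for $\beta$ is the same.

\smallskip\noindent\emph{Step 3: the function $\varphi$.}
Suppose that two continuous strictly increasing functions $\varphi_1,\varphi_2$ generate the same $r$-ary quasi-arithmetic mean on an interval.
Then $f=\varphi_2\circ\varphi_1^{-1}$ preserves averages of $r$ numbers.
Applying this to $(p,q,\frac{p+q}2,\dots,\frac{p+q}2)$ shows that $f$ preserves midpoints, so $f$ is affine.

Every compact interval within a component of $\RR_+\setminus(D\cup U)$ is its own core.
After normalization at two points, the functions $\varphi_{ab}$ therefore combine into one function $\varphi$ on that component.
For an arbitrary $[a,b]$ with $\alpha<\beta$, the function $\varphi_{ab}$ is an increasing affine function of $\varphi$ on $(\alpha,\beta)$.
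So $\varphi$ is bounded there, and \eqref{EQqa} is the formula of Definition~\ref{DEFmean}.
The kernels and the $\varphi_{ab}$ are common to all the functions $M$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CORces}]
Power means with $0<p<\infty$ arise from $D=\{0\}$ and $U=\emptyset$, and those with $-\infty<p\le0$ from $D=U=\{0\}$.
Together with the maximum and the minimum, they are therefore consistent.

Conversely, if $g$ is consistent and homogeneous, the sets $D$ and $U$ of Step~2 are invariant under positive scaling.
If one of them contains a positive number, then $M$ is the maximum or the minimum.
Otherwise $M$ is a quasi-arithmetic mean on $(0,\infty)$.
By Step~3, $\varphi(\lambda\,\cdot)$ is then an affine function of $\varphi$ for each $\lambda>0$.
Hence all weighted means generated by $\varphi$ are homogeneous, and such means are power means \cite[Theorem~84]{HLP52}.
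Continuity extends the identity to $\RR_+^r$.
\end{proof}

\subsection{Deciding the Existence of Pure Nash Equilibria}

\begin{proof}[Proof of Theorem~\ref{THMnp}]
The relation $\rhd$ has a cycle, so we obtain the ring of Lemma~\ref{LEMring} with $x_k<x_k'$ for all $k$.
The games below use a fixed finite set of functions and cost values.
Costs can thus be compared by a fixed table, and the problem is in NP.
We reduce from satisfiability.

For each variable $z$, take a copy of the ring and two \emph{literal resources} $f_z,f_{\neg z}$, which cost $x_m$ with one user and $x_m'$ with more.
Add a \emph{guard}, a player who uses $g_m$ and has three strategies.
Two of them consist of one of $f_z,f_{\neg z}$, the resource $e_1^0$ of the ring, and private resources with cost vector $\bv_m$.
The third is entirely private and has a cost $\theta$ with
\[
g_m(x_m,x_1',\bv_m)<\theta<g_m(x_m',x_1,\bv_m);
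\]
such a value is attained by continuity.
For each clause, add a player who uses $g_m$ and chooses the resource of one literal of the clause, together with fixed private resources.

In an equilibrium, every guard uses $e_1^0$, since an undisturbed ring has no equilibrium.
She pays at most $\theta$, so she is alone on her literal resource.
Declare that literal false.
Every clause player then occupies a true literal, so the formula is satisfiable.

Conversely, take a satisfying assignment.
Put each guard on her false literal.
Put the clause players on true literals so that as many resources as possible are occupied.
Then no guard and no clause player can improve.
In each ring, let player $m$ use $e_1^1$, and choose $\sigma_{m-1},\dots,\sigma_1$ so that \eqref{EQparity} holds for $k=2,\dots,m$.
These players cannot improve, by \eqref{EQring}.
The equation for $k=1$ fails, so player~1 uses $e_1^1$ and pays $g_1(x_1',x_2,\bv_1)$.
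By switching she would join both the guard and player~2 and pay $g_1(x_1',x_2',\bv_1)$, which is no less.
So the profile is an equilibrium.
\end{proof}

\section{Games with Prescribed Strategy Spaces}
\label{SECtypes}

The rings of Section~\ref{SECmain} use strategy spaces of our choice.
We now allow only the strategy spaces of a given set of types.

\subsection{The Characterization}

A type is \emph{regular} if every $g_S$ is continuous and strictly increasing.
Its strategies may have different sizes, and its functions need not be symmetric.

\begin{theorem}
\label{THMtypes}
Let $\cT$ be a set of regular types that contains a standard type whose strategy space is a non-matroid.
Then $\cT$ is consistent if and only if there is a continuous strictly increasing $\varphi\colon(0,\infty)\to\RR$ with the following property.
Each type $(F,\cS,(g_S))$ in $\cT$ has a function $\omega\colon\cS\to\RR\cup\{+\infty\}$, not identically $+\infty$, such that for all $\bx\in(0,\infty)^F$ every minimizer $S\in\cS$ of
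\begin{equation}
\label{EQql}
\omega(S)+\sum_{e\in S}\varphi(x_e)
\end{equation}
is a best response to $\bx$.
In that case, for standard types one can take $\omega=0$, and the minimizers are exactly the best responses.
\end{theorem}

For a regular standard type on a matroid, Lemma~\ref{LEMgale} shows that the best responses are exactly the bases of minimum total cost.
We therefore obtain a single condition that covers matroids and non-matroids.

\begin{corollary}
\label{CORstd}
A set of regular standard types is consistent if and only if there is a continuous strictly increasing $\varphi\colon(0,\infty)\to\RR$ such that, for each of its types and all positive $\bx$, the best responses are the minimizers of $\sum_{e\in S}\varphi(x_e)$.
\end{corollary}

\begin{remark}
The non-matroid type is needed in Theorem~\ref{THMtypes}.
Two singleton types that compare $2x_e$ with $x_f$, and $x_e+1$ with $x_f$, form a consistent set \cite{Mil96}.
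But no strictly increasing $\varphi$ makes both $\varphi(2x)-\varphi(x)$ and $\varphi(x+1)-\varphi(x)$ constant.
\end{remark}

\begin{remark}
\label{REMex}
Corollary~\ref{CORstd} also covers types that are neither matroids nor additive.
Let $\cS$ consist of the triples in $\{1,\dots,5\}$ other than $\{1,2,3\}$ and $\{1,2,4\}$, and let $g(\bx)=x_1+x_2+x_3-\frac12\min\bx$.
Any element can be exchanged into any strategy, so the optimal strategies for $g$ and for the sum contain a cheapest element.
On such strategies the two costs differ by a constant.
Hence $(\cS,g)$ is consistent, although $\cS$ is a non-matroid and $\{g\}$ is not consistent.
\end{remark}

\subsection{Relays}

Until the proof of Theorem~\ref{THMtypes}, let $\cT$ be as in the theorem and consistent.
All costs are positive.
An \emph{interval} is a compact subinterval of $(0,\infty)$, and it is \emph{proper} if it is not a single point.
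For a type and an element $f$, define
\[
\Delta_f(\bx)=\min_{S\not\ni f}g_S(\bx)-\min_{S\ni f}g_S(\bx),
\]
where an empty minimum is $+\infty$.
Then $\Delta_f>0$ means that all best responses use $f$, and $\Delta_f<0$ means that none does.
Unless it is constantly $\pm\infty$, the function $\Delta_f$ is continuous and strictly decreasing in $x_f$.

A \emph{slice} consists of a type in $\cT$, two distinct elements $e$ and $f$, and fixed costs for all other elements.
In a slice, we write $\Delta_e(p,q)$ and $\Delta_f(p,q)$ for the values at $x_e=p$ and $x_f=q$.

\begin{definition}
A \emph{relay} $[p,p']\to J$ is a slice in which one of $\Delta_f(p,\cdot)$ and $\Delta_f(p',\cdot)$ is positive on the interval $J$ and the other is negative on $J$.
Its \emph{input} is $e$ and its \emph{output} is $f$.
It is \emph{inverting} if $\Delta_f(p,\cdot)$ is the positive one.
An interval $I$ \emph{reaches} $J$ if a nonempty chain of relays leads from a subinterval of $I$ to $J$.
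\end{definition}

In a relay, $J$ may be enlarged slightly at both ends, and it may be replaced by any subinterval.
In particular, reaching is transitive.

\begin{lemma}
\label{LEModd}
No chain of relays $I_1\to\dots\to I_m\to I_{m+1}$ with an odd number of inverting relays satisfies either of the following.
\begin{enumerate}
\item\label{ENUclosed} $I_{m+1}=I_1$.
\item\label{ENUpoint} $m\ge2$, $I_{m+1}=\{\max I_1\}$, and the first relay has $\Delta_e>0$ on $\{\min I_1,\max I_1\}\times I_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case \ref{ENUclosed}, we may assume $m\ge2$ by repeating the chain three times.
For $k=1,\dots,m$, create a resource $e_k$ that costs $\min I_k$ with one user and $\max I_k$ with two, and put $e_{m+1}=e_1$.
Player $k$ has the type of the $k$th relay, with input $e_k$, output $e_{k+1}$, and private resources for the fixed costs.

Consider an equilibrium.
On her output, player $k$ faces a cost in $I_{k+1}$.
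For $k=m$ in case \ref{ENUpoint}, this holds because player~1 uses $e_1$.
On her input, player $k$ faces $\max I_k$ if her predecessor uses it, and $\min I_k$ otherwise.
Hence she uses her output exactly when her predecessor uses hers, unless the relay is inverting, in which case the opposite holds.
This is impossible with an odd number of inversions.
\end{proof}

The non-matroid type lets us insert an inversion at any cost level, with arbitrarily small loss.

\begin{lemma}
\label{LEMlocal}
Every $t>0$ has an open neighborhood $O_t$ with the following properties.
\begin{enumerate}
\item\label{ENUinv} If $I\subseteq O_t$ and $J$ lies in the interior of $I$, then there is a chain of three relays from $I$ to $J$, exactly one of which is inverting.
\item\label{ENUmove} If $p,p'\in O_t$, then every interval with $p$ in its interior reaches $\{p'\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
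Let $(\cS,g)\in\cT$ be the non-matroid type, let $\delta$ be the diagonal of $g$, and take $S,S',e^*$ from Lemma~\ref{LEMnon}.
We first find costs with exactly two best responses.
Put $L=t+1$.
Choose $s\in(t,L)$ close to $t$, and then $t'\in(0,t)$ close to $t$, so that
\[
\delta(s)<g(L,t',\dots,t'),\qquad\delta(t)<g(s,s,t',\dots,t').
\]
Assign the cost $t'$ to $S-e^*$, the cost $s$ to $S'\setminus S$, and the cost $L$ to the elements outside $S\cup S'$.
Let $T$ be a cheapest strategy without $e^*$.
Comparing it with $S'$, we see that it costs at most $\delta(s)$, so $T\subseteq S\cup S'$.
By Lemma~\ref{LEMnon}, $|T\setminus S|\ge2$, and $T$ costs more than $\delta(t)$.

Raise the cost of every element outside $T+e^*$ by $t-t'$.
Now $T$ is the only cheapest strategy without $e^*$.
Also, $S$ is the only cheapest strategy with $e^*$, since the elements of $S-e^*$ cost at most $t$ and those outside $S$ cost at least $s$.
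As the cost of $e^*$ runs from $t$ to $L$, the cost of $S$ runs from at most $\delta(t)$ to more than $\delta(s)$.
So there is a cost $q_0$ of $e^*$ at which the best responses are exactly $S$ and $T$.
Choose $a\in(S\setminus T)-e^*$ and $b\in T\setminus S$.
The cost of $a$ is $t$.

Let $A(p,q)$ be the cost of $S$ when $x_a=p$ and $x_{e^*}=q$, and let $B(w)$ be the cost of $T$ when $x_b=w$.
In a small open box around the present values of $(p,q,w)$, no other strategy is a best response.
There the player uses $a,e^*$ and avoids $b$ if $A<B$, and does the opposite if $A>B$.
By continuity and strict monotonicity, we can choose $O_t$ so that, for all $p,p'\in O_t$, the equations $B(w)=A(p,q_0)=A(p',q)$ have solutions $w,q$ within the box.

For \ref{ENUinv}, let $J=[p_0,p_1]$.
Define $w_0\le w_1$ and $q_1\ge q_0$ by
\[
B(w_0)=A(p_0,q_0),\qquad B(w_1)=A(p_1,q_0)=A(p_0,q_1).
\]
For small $\varepsilon>0$, and then sufficiently small $\varepsilon'>0$, we have the relays
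\[
I\ \to\ [w_0-\varepsilon,w_1+\varepsilon]\ \to\ [q_0-\varepsilon',q_1+\varepsilon']\ \to\ J.
\]
The first has input $a$, output $b$, and $x_{e^*}=q_0$.
The second has input $b$, output $e^*$, and $x_a=p_0$.
The third has input $e^*$, output $a$, and $x_b=w_1$; here we use that $A(p,q_0-\varepsilon')<B(w_1)<A(p,q_1+\varepsilon')$ for $p\in J$.
Only the third is inverting.

For \ref{ENUmove}, solve $B(w)=A(p,q_0)=A(p',q)$.
With $x_{e^*}=q_0$, there is a relay from $a$ to $b$ that leads from a small interval around $p$ to a small interval around $w$.
With $x_{e^*}=q$, there is a relay from $b$ to $a$ that leads from the latter to $\{p'\}$.
\end{proof}

\begin{lemma}
\label{LEMreach}
The following statements hold.
\begin{enumerate}
\item\label{ENUall} Every proper interval reaches a neighborhood of every point.
\item\label{ENUself} No proper interval contained in some $O_t$ reaches itself.
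\item\label{ENUind} In a slice, if $\Delta_e(p,q)$ and $\Delta_e(p',q)$ are both positive or both negative, then $\Delta_f(p,q)$ and $\Delta_f(p',q)$ are both positive, both zero, or both negative.
\end{enumerate}
\end{lemma}

\begin{proof}
For \ref{ENUall}, note that an interval reaching a point also reaches a neighborhood of it.
By Lemma~\ref{LEMlocal}\ref{ENUmove}, the set of points reached by a proper interval is nonempty and contains every $O_t$ that it meets.
It is thus open and closed, and equals $(0,\infty)$.

For \ref{ENUself}, suppose that a chain leads from $K'\subseteq K$ to $K\subseteq O_t$.
We can close it by shrinking its last interval to $K'$.
We can also close it by enlarging that interval slightly and appending the three relays of Lemma~\ref{LEMlocal}\ref{ENUinv}.
The two closed chains have opposite parity, contrary to Lemma~\ref{LEModd}\ref{ENUclosed}.

For \ref{ENUind}, if both values of $\Delta_e$ are negative, the best responses avoid $e$ and are the same at the two points.
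Suppose that both are positive, that $p<p'$, and that the signs of $\Delta_f$ differ.
After a small change of $q$, these signs are strictly opposite.
This gives a relay $[p,p']\to J$ with a proper $J\subseteq O_q$ and $\Delta_e>0$ on $\{p,p'\}\times J$.
By \ref{ENUall}, a chain leads from some $J'$ in the interior of $J$ to $\{p'\}$.
We can pass from $J$ to $J'$ either by shrinking or by the three relays.
One of the two resulting chains contradicts Lemma~\ref{LEModd}\ref{ENUpoint}.
\end{proof}

\subsection{A Common Scale for All Types}

Consider a slice and a rectangle $[p_0,p_1]\times[q_0,q_1]$ with proper sides.
The \emph{threshold} $\theta(p)$ of $f$ is the zero of $\Delta_f(p,\cdot)$ in $[q_0,q_1]$, if there is one.
Otherwise it is $q_1$ or $q_0$, according as $\Delta_f(p,\cdot)$ is positive or negative on $[q_0,q_1]$.
The function $\theta$ is continuous.
The proof of the next lemma adapts Haar's construction of an invariant measure \cite{Haa33}.

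\begin{lemma}
\label{LEMhaar}
There is a continuous strictly increasing $\varphi\colon(0,\infty)\to\RR$ such that every threshold satisfies
$|\varphi(\theta(p))-\varphi(\theta(p'))|\le|\varphi(p)-\varphi(p')|$.
\end{lemma}

\begin{proof}
An \emph{indifference map} is a continuous positive function $\zeta$ on an interval such that $\Delta_f(p,\zeta(p))=0$ for all $p$, in some slice.
An \emph{image} of an interval $K$ is obtained from $K$ in finitely many steps, each of which passes to a subinterval or applies an indifference map.
We need three facts.

\smallskip\noindent
(a) \emph{If $\theta(p)\ne\theta(p')$, the interval between these values is an image of $[p,p']$.}
Choose a subinterval on which $\theta$ runs from one value to the other and stays strictly between them in the interior.
There $\theta$ is an indifference map.

\smallskip\noindent
(b) \emph{If $K$ is proper, every point has a neighborhood that is an image of $K$.}
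By (a), a relay $I\to J$ with $J$ proper makes $J$ an image of $I$.
Now apply Lemma~\ref{LEMreach}\ref{ENUall}.

\smallskip\noindent
(c) \emph{No proper $K\subseteq O_1$ lies in the interior of one of its images.}
Suppose that $J$ lies in the interior of $\zeta(I)$.
Then the interior of $I$ contains one point where $\zeta<\min J$ and another where $\zeta>\max J$.
These are the endpoints of a relay to $J$.
Applying this backwards along the steps that produce the image, starting from $J=K$, would show that $K$ reaches itself.
This contradicts Lemma~\ref{LEMreach}\ref{ENUself}.

\smallskip
For a proper $K$, let $(I:K)$ be the least number of images of $K$ that cover $I$.
It is finite by (b) and compactness.
For proper $I'$ and $x<y<z$, we have
\begin{gather}
(J:K)\le(I:K)\quad\text{if $J$ is an image of $I$},\label{EQh1}\\
(I:K)\le(I:I')\,(I':K),\label{EQh2}\\
0\le([x,y]:K)+([y,z]:K)-([x,z]:K)\le2.\label{EQh3}
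\end{gather}
For \eqref{EQh1}, intersect a cover with the current interval and apply the same steps.
Inequality \eqref{EQh2} follows from \eqref{EQh1}.
For \eqref{EQh3}, note that at most two members of a minimum cover contain $y$.

Let $I_0=[1,2]$ and $K_n=[1,1+1/n]$.
Then $(I_0:K_n)\to\infty$.
Otherwise infinitely many $K_n$ have images in $I_0$ whose lengths are bounded away from zero, so infinitely many have a common proper image.
By (b), they then have a fixed neighborhood of $1$ as an image, contrary to (c).

For a proper $I$, let $\mu(I)$ be the limit of $(I:K_n)/(I_0:K_n)$ along a fixed nonprincipal ultrafilter.
By \eqref{EQh2}, $1/(I_0:I)\le\mu(I)\le(I:I_0)$.
By \eqref{EQh3}, $\mu$ is additive on adjacent intervals.
Hence $\mu([x,y])=\varphi(y)-\varphi(x)$ for a strictly increasing $\varphi$.
If $\varphi$ had a jump of size $\gamma>0$, then (b) and \eqref{EQh1} would give $\mu(I)\ge\gamma$ for every proper $I$, which contradicts additivity.
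So $\varphi$ is continuous.
The asserted inequality follows from (a) and \eqref{EQh1}.
\end{proof}

It remains to integrate the best responses in this scale.
The idea is familiar from the characterization of truthful mechanisms by vanishing loop integrals; see, e.g., \cite{AK14}.

\begin{proof}[Proof of Theorem~\ref{THMtypes}]
Suppose that $\varphi$ and the functions $\omega$ exist.
If all costs are positive, take a profile minimizing $P_\varphi(\mathbf S)+\sum_i\omega_i(S_i)$, where $\omega_i$ belongs to the type of player $i$.
Every player minimizes \eqref{EQql}, so the profile is an equilibrium.
In general, add $\varepsilon>0$ to all costs.
Some profile is an equilibrium for a sequence $\varepsilon\to0$, and by continuity also for $\varepsilon=0$.

Conversely, let $\cT$ be consistent, and take $\varphi$ from Lemma~\ref{LEMhaar}.
Fix a type.
We use the coordinates $\xi_e=\varphi(x_e)$, which range over an open box.
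In these coordinates every threshold is $1$-Lipschitz.
Put $\chi_e(\xi)=1$ if $\Delta_e>0$, and $\chi_e(\xi)=0$ otherwise.

\smallskip\noindent\emph{Step 1: the form $\sum_e\chi_e\,d\xi_e$ has integral zero around every axis-parallel rectangle.}
Consider $[p_0,p_1]\times[q_0,q_1]$ in the coordinates of $e$ and $f$.
Let $\theta(p)$ be the threshold of $f$, and let $\vartheta(q)$ be that of $e$.
The integral equals
\[
\bigl(\theta(p_1)-\theta(p_0)\bigr)-\bigl(\vartheta(q_1)-\vartheta(q_0)\bigr).
\]
Let $Z$ be the compact set of points of the rectangle where $\Delta_e=\Delta_f=0$.
The function $\theta$ is locally constant at every $p$ with $(p,\theta(p))\notin Z$.
Indeed, if $\Delta_f\neq0$ at this point, this follows from continuity.
If $\Delta_f=0$, then $\Delta_e\ne0$, and it follows from Lemma~\ref{LEMreach}\ref{ENUind}.
The same holds for $\vartheta$.
So the integral vanishes if $Z$ is empty.

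Otherwise, $\theta(p_1)-\theta(p_0)$ is the change in $q$ from the leftmost to the rightmost point of $Z$.
Likewise, $\vartheta(q_1)-\vartheta(q_0)$ is the change in $p$ from the lowest to the highest point.
Since $Z$ lies on the graphs of both thresholds, any two of its points satisfy $|p-p'|=|q-q'|$.
Thus $Z$ lies on one line of slope $1$ or $-1$, and in both cases the two changes are equal.

By Step~1, there is a function $W(\xi)$ whose increment along every segment in a coordinate direction $e$ is the integral of $\chi_e$.
It is nondecreasing and $1$-Lipschitz in each coordinate.

\smallskip\noindent\emph{Step 2: the function $\omega$.}
Write $\xi(S)=\sum_{e\in S}\xi_e$, and let $R_S$ be the open set where $S$ is the only best response.
Two distinct strategies have equal costs only on a closed nowhere dense set, so $\bigcup_SR_S$ is dense.
Starting in $R_S$, lower a coordinate $e\in S$ or raise a coordinate $e\notin S$.
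This preserves the sign of $\Delta_e$, and by Lemma~\ref{LEMreach}\ref{ENUind} it preserves all other signs.
Hence the point stays in $R_S$.

Let $\xi^0\in R_S$, and let $\xi$ be arbitrary.
Define $\xi'$ as their coordinatewise minimum on $S$ and their maximum outside $S$.
Changing one coordinate at a time, we can move from $\xi^0$ to $\xi'$ within $R_S$.
We can then move to $\xi$ by raising coordinates in $S$ and lowering the others.
Therefore
\[
W(\xi)-\xi(S)\ \le\ W(\xi')-\xi'(S)\ =\ W(\xi^0)-\xi^0(S).
\]
In particular, the right-hand side is a constant $\omega(S)$ on $R_S$.
Put $\omega(S)=+\infty$ if $R_S$ is empty.
By density and continuity, $W(\xi)=\min_S\{\omega(S)+\xi(S)\}$ everywhere.

Suppose that $S$ attains this minimum at $\xi$.
The points that are smaller than $\xi$ on $S$ and larger outside $S$ form an open set on which $S$ is the only minimizer.
This set meets no $R_T$ with $T\ne S$, because $T$ is a minimizer on $R_T$.
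So $\xi$ lies in the closure of $R_S$, and $S$ is a best response.

Finally, let the type be standard.
If $S$ is a best response, raising the costs outside $S$ slightly makes it the only one.
So the point lies in the closure of $R_S$, and $S$ is a minimizer.
At a constant cost vector every strategy is a best response, so $\omega$ is constant and may be replaced by zero.
\end{proof}

\section{Weighted Congestion Games with Complementarities}
\label{SECweighted}

With weights, the sum no longer guarantees an equilibrium.
We first allow arbitrary strategy spaces.
Call $g$ a \emph{bottleneck function} if $g(\bx)=\delta(\max\bx)$ for all $\bx$.
A nondecreasing $g$ fails to be one exactly when $g(s,0,\dots,0)<\delta(s)$ for some $s>0$.

\begin{theorem}
\label{THMmax}
Let $g$ be a continuous nondecreasing aggregation function of arity $r\ge2$.
For games in which all players use $g$, the following are equivalent.
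\begin{enumerate}
\item\label{ENUw2} Every weighted game with two players has a pure Nash equilibrium.
\item\label{ENUbot} $g$ is a bottleneck function.
\item\label{ENUstrong} Every game with set-functional costs has a strong equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
A strict improvement for a bottleneck function is a strict improvement for the maximum.
So \ref{ENUbot} implies \ref{ENUstrong} by Theorem~\ref{THMhkm}, and \ref{ENUstrong} clearly implies \ref{ENUw2}.

Suppose that $g(s,0,\dots,0)<\delta(s)$.
Raise the zeros to $s$ one at a time.
One of these steps increases $g$, so there is $\bv$ for which $k(z)=g(s,z,\bv)$ satisfies $k(0)<k(s)$.
Choose $x\in(0,s)$ with $k(0)<k(x)<k(s)$.

Resources $e^0,e^1$ cost $0$ up to load $1$, and $s$ above it.
Resources $f^0,f^1$ cost $x$ up to load $2$, and $s$ above it.
A player of weight $2$ chooses $\{e^0,f^0\}$ or $\{e^1,f^1\}$.
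A player of weight $1$ chooses $\{e^0,f^1\}$ or $\{e^1,f^0\}$.
Both also use private resources with cost vector $\bv$.
In every profile they share exactly one resource.
If it is $e^0$ or $e^1$, the light player pays $k(x)$ and can switch to pay $k(0)$.
Otherwise the heavy player pays $k(s)$ and can switch to pay $k(x)$.
So \ref{ENUw2} fails.
\end{proof}

We next ask whether Theorem~\ref{THMtak} survives the addition of a single further strategy space.
In unweighted games, Corollary~\ref{CORstd} and Remark~\ref{REMex} show that such an addition can be possible.
In weighted games, for a class of functions that includes all monotone symmetric norms, it is possible only for bottleneck functions.

\begin{theorem}
\label{THMdich}
Let $g$ be a continuous nondecreasing aggregation function of arity $r$ that is strictly increasing or convex, and let $\cS$ be a nonempty family of $r$-element sets.
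Consider the weighted games in which all players use $g$ and every strategy space is a copy of $\cS$ or the base family of a matroid.
All these games have a pure Nash equilibrium if and only if $\cS$ is the base family of a matroid or $g$ is a bottleneck function.
Otherwise there is a counterexample with one copy of $\cS$ and $r-1$ matroid players with two strategies each.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorems~\ref{THMtak} and~\ref{THMhkm}.
Suppose that $\cS$ is a non-matroid, so that $r\ge2$, and that $g(s,0,\dots,0)<\delta(s)$.
We claim that there are $0<t_0<t<s$ such that
\begin{gather}
z\mapsto g(z,q,\dots,q)\text{ is strictly increasing on }[q,\infty)\text{ for each }q\ge t_0,\label{EQa}\\
g(s,t,\dots,t)<g(s,s,t,\dots,t).\label{EQb}
\end{gather}
This is clear if $g$ is strictly increasing.
If $g$ is convex, put $k(z)=g(s,z,\dots,z)$, and choose $t_0<s$ with $k(t_0)>k(0)$ and $\delta(t_0)>\delta(0)$.
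By convexity, $k$ and $\delta$ are strictly increasing on $[t_0,\infty)$.
Averaging some of the arguments does not increase a symmetric convex function.
For $z>q\ge t_0$ and $t_0<t<s$, we therefore have
\[
g(z,q,\dots,q)\ge\delta\Bigl(q+\frac{z-q}r\Bigr)>\delta(q),\qquad
g(s,s,t,\dots,t)\ge k\Bigl(t+\frac{s-t}{r-1}\Bigr)>k(t).
\]
The first inequality and convexity give \eqref{EQa}, and the second is \eqref{EQb}.

Choose $y>s$ with $g(y,t,\dots,t)<g(s,s,t,\dots,t)$, and choose $L>y$.
Take $S,S',e^*$ from Lemma~\ref{LEMnon}.
The \emph{main player} has weight $r$ and strategy space $\cS$.
For each $f\in S-e^*$, a \emph{helper} of weight $1$ chooses either $e^*$ or $f$, together with $r-1$ private resources of cost $t_0$.
Her two strategies form the base family of a matroid.
The resource $e^*$ costs $t_0$ at loads below $r$, and $y$ otherwise.
Each $f\in S-e^*$ costs $t$ at loads up to $r$, and $s$ otherwise.
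The elements of $S'\setminus S$ have constant cost $s$, and the remaining resources of the main player have constant cost $L$.

Suppose that the main player uses $e^*$ in an equilibrium.
By \eqref{EQa}, all helpers avoid $e^*$.
The main player then pays at least $g(y,s,\dots,s)$.
The strategy $S'$ would cost her $\delta(s)$, which is less by \eqref{EQa}.

Suppose that she avoids $e^*$.
By \eqref{EQa}, all helpers use $e^*$, so $S$ would cost her $g(y,t,\dots,t)$.
By Lemma~\ref{LEMnon}, her strategy contains an element of cost $L$ or two elements of cost $s$.
She thus pays at least $g(L,t,\dots,t)$ or at least $g(s,s,t,\dots,t)$, and both exceed $g(y,t,\dots,t)$.
Hence there is no equilibrium.
\end{proof}

\section{Conclusion}
\label{SECconcl}

We have shown that continuous symmetric aggregation functions of arity at least two guarantee pure Nash equilibria in unweighted games exactly when Rosenthal's potential applies after rescaling.
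For continuous strictly increasing aggregation, a corresponding statement about best responses holds for prescribed strategy spaces, as soon as one standard type is a non-matroid.
In weighted games with a strictly increasing or convex aggregation function as in Theorem~\ref{THMdich}, only bottleneck functions allow a strategy space to be added to the matroids.

Our proofs depend on continuity, and we do not know whether a discontinuous aggregation function can be consistent without being additive on finite sets.
It also remains open to extend Theorem~\ref{THMtypes} to types that are merely nondecreasing, and to characterize the consistent strategy spaces in weighted games when the aggregation function is neither strictly increasing nor convex.

\end{document}
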